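# An efficient sieve bootstrap with variable length Markov chains for categorical time series with infinite memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the accuracy of variance estimates obtained by simulating from a fitted variable length Markov chain (VLMC). If the contexts are chosen by their frequency, the error multiplied by $\sqrt{n/\log n}$ is asymptotically normal with variance $4\sigma^4/H$. Here $\sigma^2$ is the long-run variance and $H$ is the entropy rate. The result covers processes whose context tree is infinite and complete, and it needs no separation condition. A local asymptotic minimax bound shows that no estimator improves the rate or the constant.

For the bootstrap based on the context algorithm, we sharpen the known rate $\log(n)^6n^{-1/2}$ to $n^{-1/2}$ under the original assumptions, and we obtain $\sqrt{\log n/n}$ for infinite sparse trees. On complete trees, this algorithm can lose a power of $n$.

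**Key Words.** Chain of infinite order, context algorithm, entropy rate, local asymptotic minimax bound, undersmoothing, variance estimation.

**Heading:** Efficient VLMC-sieve bootstrap

## 1 Introduction

A categorical time series can be bootstrapped by fitting a Markov model whose size grows with the sample, and then simulating from the fit. Bühlmann (2002) analyzed this scheme for VLMC's fitted by the context algorithm (Rissanen, 1983; Bühlmann and Wyner, 1999). His Theorem 3.2 bounds the error of the bootstrap variance of a mean by $O_P(\log(n)^6n^{-1/2})$. To our knowledge, this is still the best rate for such a bootstrap.

That theorem relies on exact recovery of a truncated context tree (Ferrari and Wyner, 2003), and it assumes that the tree is sparse and well separated. These assumptions turn out to hold only for Markov chains of finite order, see Proposition A.1. We treat infinite memory and prove the following.

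(i) A VLMC whose contexts are chosen by frequency gives a bootstrap variance with error of *exact* order $\sqrt{\log n/n}$ and an explicit normal limit. The true tree need not be sparse or separated.

(ii) This bootstrap is *efficient*: it attains the local asymptotic minimax bound over all estimators, including the constant.

(iii) The unchanged context algorithm attains the rate $n^{-1/2}$ under Bühlmann's assumptions, and $\sqrt{\log n/n}$ for infinite sparse trees. Without sparseness it can be slower than the block bootstrap, even in classes where (i) holds.

For comparison, the block bootstrap has rate $n^{-1/3}$ (Künsch, 1989), and its tapered version has rate $n^{-2/5}$ (Paparoditis and Politis, 2001). Flat-top lag windows reach $\sqrt{\log n/n}$ (Politis and Romano, 1995), but they do not generate resamples. For linear processes, Berk (1974) found the limit law of autoregressive spectral estimates, and (i) is a categorical counterpart of his result.

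Several other papers are close to our setting. Collet, Duarte and Galves (2005) prove a bootstrap central limit theorem for chains of infinite order. Belloni and Oliveira (2017) give oracle inequalities for estimated transition probabilities. Majumder, Martin and Lahiri (2026) prove a central limit theorem for chains of growing order. Bouzebda and Trevezas (2026) characterize bootstrap validity for a fixed countable chain. Closed paths govern the error in their analysis, and repeated contexts play a related role in ours.

The main difficulty is that our fit has nearly $n$ parameters, each estimated with only logarithmic accuracy. Adding up the individual errors gives no useful bound. We show that the nonlinear error terms cancel unless a context recurs within a short time, and that such recurrences are rare.

## 2 Two VLMC-sieve bootstraps

### 2.1 Setting

Let $(X_t)_{t\in\mathbb Z}$ be stationary with values in an alphabet $\mathcal X$ of finite size $A\ge2$. We observe $X_1,\dots,X_n$ and consider
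$$\hat\theta_n=(n-m+1)^{-1}\sum_{t=1}^{n-m+1}g(X_t,\dots,X_{t+m-1}),\qquad g:\mathcal X^m\to\mathbb R .$$

Words $w$ and pasts $x=(\dots,x_{-2},x_{-1})$ are written in chronological order. The length of $w$ is $|w|$, and $w^-$ is $w$ without its oldest letter. We write $w\preceq x$ if $w$ is a suffix of $x$.

The process has transition kernel $p(a|x)=\mathbb P[X_t=a\mid X_{<t}=x]$ and word probabilities $P(w)$. Put $P(a|w)=P(wa)/P(w)$. For a kernel $q$, let $V_n(q)=n\operatorname{Var}_q(\hat\theta_n)$ under a stationary law of $q$, and let $\sigma^2(q)=\lim_nV_n(q)$.

A sieve bootstrap simulates a stationary sample from a fitted kernel $q$ and recomputes the statistic. Hence
$$n\operatorname{Var}^*(\hat\theta_n^*)-n\operatorname{Var}(\hat\theta_n)=V_n(q)-V_n(p).$$
In all our results, the fitted stationary law is unique with probability tending to one.

Let $S(w)=\{t:|w|<t\le n,\ w\preceq X_{<t}\}$ and $N(w)=\operatorname{card}S(w)$. Let $N(w,a)$ count the times $t\in S(w)$ with $X_t=a$. Put $\hat P(a|w)=N(w,a)/N(w)$, with the value $1/A$ if $N(w)=0$.

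### 2.2 The context algorithm

This algorithm starts from the tree of words seen at least twice. It repeatedly removes terminal nodes $v\ne\emptyset$ for which
$$\Delta_v=N(v)\sum_a\hat P(a|v)\log\frac{\hat P(a|v)}{\hat P(a|v^-)}<K .$$
As in Bühlmann (2002), the cutoff satisfies $K\sim C_K\log n$ with $C_K>2A+4$. The fitted kernel is $\check p(a|x)=\hat P(a|w)$, where $w$ is the longest retained suffix of $x$.

### 2.3 The frequency fit

Fix a positive integer $M\le n/2$. Each bootstrap letter is generated as follows.

**Step 1.** Draw $M'$ uniformly from $\{M+1,\dots,2M\}$.

**Step 2.** Find the shortest suffix $w$ of the current bootstrap past with $N(w)<M'$.

**Step 3.** Draw the letter from $\hat P(\cdot|w)$.

Put $\lambda(z)=\min\{1,(z/M-1)_+\}$. The three steps define the VLMC with kernel
$$\hat p(a|x)=\sum_{w\preceq x}\hat\omega(w)\hat P(a|w),\qquad \hat\omega(w)=\lambda(N(w^-))-\lambda(N(w)),\tag{2.1}$$
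where $\hat\omega(\emptyset)=0$. The weights are nonnegative and sum to one along every past. The fit does not depend on $g$.

Choosing contexts by their counts is familiar in universal prediction (Ziv and Merhav, 2007). Interpolation between context lengths goes back to Jelinek and Mercer (1980).

## 3 Theoretical properties

The dependence that remains after a word $w$ is measured by
$$\nu(w)=\sup\Big\{\sum_a|p(a|x)-p(a|x')|:\ w\preceq x,\ w\preceq x'\Big\}.$$
The words with $\nu(w)>0$ are the internal nodes of the true context tree. For $\varepsilon>0$, $0<\xi<1$ and $B<\infty$, consider the following assumptions.

**(C1)** $p(a|x)\ge\varepsilon$ and $\nu(w)\le B\xi^{|w|}$ for all $a,x,w$.

**(C2)** $\sum_w(1+|w|)^{16}P(w)^{1/2}\nu(w)\le B$.

Let $\mathcal P_1=\mathcal P_1(\varepsilon,\xi,B)$ be the class of kernels satisfying (C1). Let $\mathcal P_2=\mathcal P_2(\varepsilon,\xi,B)$ be the subclass that also satisfies (C2). Section 4 shows that (C2) admits complete trees. Write $\sigma^2=\sigma^2(p)$ and $H=-\mathbb E\log p(X_0|X_{<0})$.

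**Theorem 3.1** *Let $M=\lceil\log(n)^{28}\rceil$ and $p\in\mathcal P_2$. Then*
$$\sqrt{\frac n{\log n}}\,\big(V_n(\hat p)-V_n(p)\big)\Rightarrow\mathcal N\Big(0,\frac{4\sigma^4}{H}\Big).$$
*This remains true if $p$ varies with $n$ within $\mathcal P_2$, provided that $\sigma^2$ and $H$ converge and are replaced by their limits. In particular, the error is $O_P(\sqrt{\log n/n})$ uniformly over $\mathcal P_2$.*

All proofs are in the Appendix. The limiting variance is that of a truncated sum of sample autocovariances with $\log(n)/H$ lags. The next result shows that it cannot be reduced.

**Theorem 3.2** *Let $p$ satisfy (C1) and (C2) for some constants, and let $\sigma^2>0$. Take $\varepsilon$, $1-\xi$ and $1/B$ sufficiently small, depending on $p$. Let $\mathcal Q_n$ consist of all $q\in\mathcal P_2(\varepsilon,\xi,B)$ with $\sup_{a,x}|q(a|x)-p(a|x)|\le n^{-1/3}$. Then, for every sequence of estimators $T_n$ and every bounded, continuous, nondecreasing loss $\mathcal L\ge0$,*
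$$\liminf_{n\to\infty}\ \sup_{q\in\mathcal Q_n}\mathbb E_q\,\mathcal L\Big(\sqrt{\frac n{\log n}}\,|T_n-V_n(q)|\Big)\ \ge\ \mathbb E\,\mathcal L(|W|),\qquad W\sim\mathcal N\Big(0,\frac{4\sigma^4}H\Big).$$
*For $T_n=V_n(\hat p)$ as in Theorem 3.1, the supremum converges to the right-hand side.*

Both theorems rest on an expansion that needs only (C1) and allows a wide range of thresholds. The population version of (2.1) is
$$\bar p(a|x)=\sum_{w\preceq x}\omega(w)P(a|w),\qquad\omega(w)=\lambda(nP(w^-))-\lambda(nP(w)),$$
with $\omega(\emptyset)=0$. Define
$$\mathcal W=\{w\neq\emptyset:\ nP(w^-)\ge M/2,\ nP(w)\le4M\},\qquad b_n=\sum_{w\in\mathcal W}P(w)\nu(w).$$

**Theorem 3.3** *Let $\log(n)^{28}\le M\le n^{1-\kappa}$ for some $\kappa>0$. Uniformly over $\mathcal P_1$,*
$$V_n(\hat p)-V_n(p)=\frac1n\sum_{t=1}^n\zeta_t+\{\sigma^2(\bar p)-\sigma^2(p)\}+O_P\Big(n^{-1/2}+\frac{b_n}{\log n}\Big).\tag{3.1}$$
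*The term in braces is $O(b_n\log(n)^2+n^{-1})$. For each $n$, the $\zeta_t$ are stationary martingale differences. Along every sequence in $\mathcal P_1$ for which $\sigma^2$ and $H$ converge,*
$$\{n\log(n/M)\}^{-1/2}\sum_{t=1}^n\zeta_t\Rightarrow\mathcal N(0,\lim4\sigma^4/H).\tag{3.2}$$
*Finally, if $\xi=A^{-s}$ with $0<s\le1/2$, then $b_n=O((M/n)^s)$.*

The fit has of order $n/M$ contexts, but only the logarithm of this number enters the leading stochastic term. Large trees therefore cost very little.

For the context algorithm we use a sparseness assumption.

**(C3)** $\sum_{w:\,\nu(w)>0}(1+|w|)P(w)^{1/2}<\infty$.

**Theorem 3.4** *Under (C1) and (C3),*
$$V_n(\check p)-V_n(p)=O_P\big(\sqrt{\log n/n}\big).$$
*If $p$ also has finite order, the error is $O_P(n^{-1/2})$. This is the case under the assumptions of Theorem 3.2 in Bühlmann (2002).*

The rate $n^{-1/2}$ holds at a fixed kernel and is not locally uniform, so it does not conflict with Theorem 3.2.

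## 4 Examples

### 4.1 Sparse and complete trees

Assume (C1), and suppose that $O(r^k)$ words of length $k$ have $\nu(w)>0$. The Cauchy–Schwarz inequality gives
$$\sum_{|w|=k}P(w)^{1/2}\nu(w)=O(r^{k/2}\xi^k).$$
Thus (C2) holds, after enlarging $B$, whenever $r\xi^2<1$. If the tree grows subexponentially, every $\xi<1$ is allowed. In that case (C3) holds as well, because $P(w)\le(1-\varepsilon)^{|w|}$. Binary renewal processes are an example, if their hazard rates lie in $[\varepsilon,1-\varepsilon]$ and converge geometrically.

If $\xi<A^{-1/2}$, the tree may be arbitrary. For instance, Theorems 3.1 and 3.2 cover every binary logistic autoregression of infinite order whose coefficient at lag $j$ is $O(0.7^j)$.

### 4.2 The cost of pruning

Let $\mathcal X=\{-1,1\}$, $m=1$, $g(a)=a$ and $\xi=2^{-s}$. Consider
$$p(a|x)=\tfrac12(1+\vartheta\,a\,x_{-k}),\qquad\vartheta=\xi^k/2.\tag{4.1}$$
For every $k$, this kernel belongs to $\mathcal P_1(1/4,\xi,1)$.

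**Proposition 4.1** *(a) Let $s>0$ and $k=\lceil\log_2(n)/(2s+1)\rceil$. With probability tending to one,*
$$V_n(p)-V_n(\check p)\ge\vartheta\asymp n^{-s/(2s+1)}.$$
*(b) Let $0<s<1/2$, $M=\lceil\log(n)^{28}\rceil$ and $k=\lceil\log_2(n/M)\rceil+3$. Then*
$$V_n(p)-V_n(\hat p)=2\vartheta(1+o_P(1)),\qquad\vartheta\asymp(M/n)^s.$$

Together with Section 3, this shows that the worst-case rate of the frequency fit over this class is $n^{-\min(s,1/2)}$, up to logarithms. The context algorithm is slower by a power of $n$ for every $s$. For $1/2<s<1$, it misses even the block bootstrap rate $n^{-1/3}$, while the frequency fit attains $\sqrt{\log n/n}$.

## 5 Conclusions

The context algorithm removes branches that matter little for prediction, but their combined effect on a variance can be large. Keeping all sufficiently frequent contexts makes this bias negligible under (C2) and gives an efficient bootstrap.

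The results have two limitations. For complete trees with slowly decaying memory, the frequency fit also has a dominant bias, as Proposition 4.1(b) shows. Moreover, the theory is asymptotic. The exponents 16 and 28 have not been optimized, and our threshold is not a tuning rule for practical sample sizes.

## A Appendix: Theory

### A.1 The earlier assumptions

**Proposition A.1** *Under assumptions (A), (B1'), (B2') and (B3') of Bühlmann (2002), the process is a Markov chain of finite order with positive transition probabilities. Hence it satisfies (C1)–(C3) for suitable constants.*

Proof: These assumptions concern the true context tree, truncated at a depth tending to infinity. Let $k_n$ be the depth of the truncated tree. Unless the process is independent, (B2') implies $\pi=\max_aP(a)<1$.

In a word $w$ of length $k$, select $j=\lfloor\sqrt k\rfloor$ letters at distance $j$ from one another. Geometric $\alpha$-mixing gives
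$$P(w)\le\pi^j+j\alpha(j)\le Ce^{-c\sqrt k}.$$
But (B1') requires every terminal node, including one of length $k_n$, to have probability at least $c/k_n$. So $k_n$ is bounded and the order is finite.

By (B1'), the transition probabilities at terminal nodes are positive. Every other context is a suffix of a terminal node of positive probability, so its transition probabilities are positive too. □

### A.2 Auxiliary results

From now on, (C1) holds, $n$ is large, $\ell=\log n$, and $M$ is as in Theorem 3.3. The positive constants $c,C$ may change from line to line and are uniform over $\mathcal P_1$.

The first lemma is standard, see Bressaud, Fernández and Galves (1999). We include the argument because we need uniform constants.

**Lemma A.1** *Let $F\ge0$ be a function of $X_0,X_1,\dots$, and write $\mathbb E[F|x]$ for its mean given $X_{<0}=x$.*

*(i) If $x$ and $x'$ share their last $k\ge0$ letters, then $|\mathbb E[F|x]-\mathbb E[F|x']|\le Ce^{-ck}\,\mathbb E[F|x']$.*

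*(ii) If $F$ depends only on $X_k,X_{k+1},\dots$, then $|\mathbb E[F|x]-\mathbb EF|\le Ce^{-ck}\,\mathbb EF$.*

Proof: The likelihood ratio of any continuation, and its inverse, are at most $\prod_{j\ge k}(1+B\xi^j/\varepsilon)$. This gives (i).

For (ii), couple two continuations maximally, letter by letter. After $j$ consecutive agreements, the next letters differ with probability at most $\min(1-\varepsilon,B\xi^j)$. Each run of agreements is therefore infinite with conditional probability at least $c$, and it has length $j$ with conditional probability at most $B\xi^j$. It follows that the time of the last disagreement has a bounded exponential moment. So the continuations agree on $[k/2,k)$ except with probability $Ce^{-ck}$. Now apply (i) at time $k$. □

In particular,
$$P(vw)\asymp P(v)P(w),\qquad c\le\frac{P(w)}{P(w^-)}\le1-c,\qquad\varepsilon^{|w|}\le P(w)\le(1-\varepsilon)^{|w|}.\tag{A.1}$$
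Choose $d=\lceil C_0\ell\rceil$ so that $\xi^d$, $(1-\varepsilon)^d$ and the factor $e^{-cd}$ from Lemma A.1 are at most $n^{-10}$. Words with $nP(w)\ge1$ then have length at most $d/10$. Put
$$Z(w,a)=N(w,a)-N(w)P(a|w),\qquad\delta=\ell/\sqrt M\le\ell^{-13}.$$

**Lemma A.2** *Consider an event of probability $\pi$ that is determined by at most $d$ consecutive letters. With probability $1-O(n^{-5})$, its number of occurrences at $n-O(d)$ consecutive times is within $C(\ell\sqrt{n\pi}+\ell^2)$ of $n\pi$. Moreover, on an event $\mathcal G$ of probability $1-O(n^{-3})$,*
$$|N(w)-nP(w)|+|Z(w,a)|\le C\big(\ell\sqrt{nP(w)}+\ell^2\big)\quad\text{for all }w,a.\tag{A.2}$$

Proof: Split the times into residue classes modulo $2d$. By Lemma A.1(ii), the indicators within a class can be coupled with independent ones, with error probability $O(n^{-9})$. Apply Bernstein's inequality in each class and add the deviations.

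At most $nd$ words have $nP(w)\ge1$, so a union bound gives (A.2) for them. By (A.1), any other word $w$ has a suffix $v$ with $1\le nP(v)\le C$. Then $N(w)\le N(v)\le C\ell^2$. □

By (A.1), every past has $O(1)$ suffixes in $\mathcal W$, and their lengths are consecutive. Hence $\sum_{w\in\mathcal W}P(w)\le C$. For $w\in\mathcal W$,
$$P(w)\asymp M/n,\qquad c\ell\le|w|\le d/10,\qquad\nu(w)\le Cn^{-c}.\tag{A.3}$$
The weights $\omega$ vanish outside $\mathcal W$. On $\mathcal G$ the same holds for $\hat\omega$, and for $w\in\mathcal W$,
$$|\hat\omega(w)-\omega(w)|+\Big|\frac{N(w)}{nP(w)}-1\Big|+\frac{|Z(w,a)|}M\le C\delta.\tag{A.4}$$

We next expand the variance as a function of the kernel. Let $Y$ be an independent copy of $X$, and let $\mathsf E$ integrate over $Y$ only. Center $g$ under $P$, and put $g_t=g(Y_{t-m+1},\dots,Y_t)$. Take $L=\lceil C_1\ell^2\rceil$ with $C_1$ large. We use two test functions,
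$$\phi^{(1)}=g_0,\qquad\phi^{(2)}=g_0^2+2g_0(g_1+\dots+g_L).$$
For either choice of $\phi$, define
$$\phi_i(x,a)=\mathsf E[\phi\mid Y_{<i}=x,Y_i=a]-\mathsf E[\phi\mid Y_{<i}=x],$$
$$\Psi=\sum_{|i|\le L}\phi_i,\qquad\bar\Psi(w,a)=\mathsf E[\Psi(Y_{<0},a)\mid w\preceq Y_{<0}].$$
Let $G_k(x)$ be the value of $g_{-1}+\dots+g_{-k}$ when $Y_{<0}=x$, and put
$$D(x,a)=\sum_{j\ge0}\big\{\mathsf E[g_j\mid Y_{<0}=x,Y_0=a]-\mathsf E[g_j\mid Y_{<0}=x]\big\}.$$
This is the martingale increment of Gordin (1969). It satisfies $\sum_ap(a|x)D(x,a)=0$ and $\mathsf ED(Y_{<0},Y_0)^2=\sigma^2$. By Lemma A.1, $D$ is bounded, and it varies by at most $Ce^{-ck}$ among pasts that share their last $k$ letters.

**Lemma A.3** *For $\phi^{(1)}$, we have $\sum_i\sup|\phi_i|\le C$. For $\phi^{(2)}$, we have $\sup|\phi_i|\le C$ and*
$$\bar\Psi(w,a)=2D(x,a)G_{|w|}(x)+O(1)\qquad(w\preceq x,\ |w|\le L).\tag{A.5}$$
*In particular, $|\bar\Psi(w,a)|\le C(1+|w|)$ for all $w$.*

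Proof: The first claim follows from Lemma A.1(ii). Now consider $\phi^{(2)}$.

For $i\le0$, the contribution of $g_0g_j$ to $\phi_i$ is $O(e^{-c|i|})$ by the same lemma. Conditioning first on $Y_{\le0}$ shows that it is also $O(e^{-cj})$. These contributions therefore have a bounded absolute sum. For $1\le i\le L$,
$$\phi_i(x,a)=2g_{-i}(x)D(x,a)+O(e^{-c(L-i)}).$$
Thus $\Psi=2DG_L+O(1)$.

Now average $Dg_{-j}$ over the pasts that end in $w$. If $j\le|w|-m+1$, then $g_{-j}$ is constant and $D$ varies by $O(e^{-c|w|})$. If $j>|w|$, approximate $D$ by a function of the last $\lfloor(j+|w|)/2\rfloor$ letters and apply Lemma A.1(ii) given $Y_{\le-j}$. This shows that the average is $O(e^{-c(j-|w|)})$. At most $m-1$ bounded terms remain, which proves (A.5). □

For a function $f(a|x)$ with $\sum_af(a|x)=0$, write
$$\|f\|_\infty=\sup_x\sum_a|f(a|x)|,\qquad\|f\|_1=\mathsf E\sum_a|f(a|Y_{<0})|.$$
Define
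$$\Lambda(f)=\mathsf E\sum_a\Psi(Y_{<0},a)f(a|Y_{<0}),\qquad\Pi_i(f)=\prod_{j=-L}^{i-1}\Big(1+\frac{f(Y_j|Y_{<j})}{p(Y_j|Y_{<j})}\Big),$$
$$\mathcal R(f)=\sum_{|i|\le L}\mathsf E\Big[(\Pi_i(f)-1)\sum_a\phi_i(Y_{<i},a)f(a|Y_{<i})\Big].$$
Lemma A.3 gives $|\Lambda(f)|\le CL\|f\|_1$.

**Lemma A.4** *Let $q=p+f$ be a kernel of order at most $d$ with $\|f\|_\infty\le\ell^{-3}$. Then $q$ has a unique stationary law, and*
$$\mathsf E_q\phi-\mathsf E\phi=\Lambda(f)+\mathcal R(f)+O(1/n),\tag{A.6}$$
$$\sigma^2(q)=\mathsf E_q\phi^{(2)}-(2L+1)(\mathsf E_q\phi^{(1)})^2+O(1/n),\qquad V_n(q)=\sigma^2(q)+O(\ell^2/n).\tag{A.7}$$
*The relations (A.7) also hold for $q=p$. For any $f,f'$ with $\|f\|_\infty,\|f'\|_\infty\le\ell^{-3}$,*
$$|\mathcal R(f)-\mathcal R(f')|\le CL^2(\|f\|_\infty+\|f'\|_\infty)\|f-f'\|_1.\tag{A.8}$$
*Consequently, for $q$ as above and with $\Lambda$ taken for $\phi^{(2)}$,*
$$\sigma^2(q)-\sigma^2(p)=\Lambda(f)+O(L^2\|f\|_\infty\|f\|_1+1/n).\tag{A.9}$$

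Proof: From any past, $q$ generates a given word $v$ of length $d$ with probability at least $c(1-\ell^{-3}/\varepsilon)^dP(v)\ge c'P(v)$. By Doeblin's argument, the stationary law is unique, and the past is forgotten in total variation at rate $(1-c')^{\lfloor j/d\rfloor}$ after $j$ steps. For large $C_1$, this is at most $n^{-2}$ at $j=L-m$. Summing covariances gives (A.7). For $q=p$, use Lemma A.1 instead.

Let a sequence follow $P$ before time $-L$ and $q$ from then on. Up to time $L$, its law has density $\Pi_{L+1}(f)$ with respect to $P$. Hence $\mathsf E_q\phi=\mathsf E[\phi\,\Pi_{L+1}(f)]+O(1/n)$. Insert
$$\Pi_{L+1}(f)-1=\sum_{|i|\le L}\Pi_i(f)\frac{f(Y_i|Y_{<i})}{p(Y_i|Y_{<i})},$$
condition the $i$th term on $Y_{\le i}$, and use $\sum_af(a|x)=0$. This gives (A.6).

The bounds $|\Pi_i(f)-1|\le CL\|f\|_\infty$ and $\mathsf E|\Pi_i(f)-\Pi_i(f')|\le CL\|f-f'\|_1$ give (A.8). Finally, Lemma A.3 and (A.6) yield $|\mathsf E_q\phi^{(1)}|\le C(\|f\|_1+1/n)$, and (A.9) follows. □

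The next lemma is the key step. It shows that the errors $Z(w,a)$ cancel even when their coefficients depend on the same data, provided that each coefficient involves only words met no later than $w$ along a path. The proof deletes a neighborhood of each time point, a device familiar from Stein's method (Chen, 1975).

Let $\mathcal V$ consist of all words $w$, $w^-$ and $wa$ with $w\in\mathcal W$ and $a\in\mathcal X$. They satisfy $cM\le nP(v)\le C_2M$ for some constant $C_2$. Hence every past has $O(1)$ suffixes in $\mathcal V$. For a past $y$, let $\mathcal V(y)$ be the set of words in $\mathcal V$ that end at one of the last $2L+1$ positions of $y$.

For $v\in\mathcal V$, let $I_j(v)$ indicate that $v$ occurs within $X_1,\dots,X_n$ and ends at position $j$. For $w\in\mathcal W$, the quantities $N(w)$, $N(w^-)$ and $Z(w,a)$ are linear functions of the array $I$.

**Lemma A.5** *Let $\Phi(y,w,I)$ be measurable and defined for all zero-one arrays $I$, with $|\Phi|\le1$. Suppose that it depends on $I$ only through the entries with $v\in\mathcal V(y)$. Fix $a\in\mathcal X$ and put*
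$$F(w)=\frac1M\,\mathsf E\big[1_{[w\preceq Y_{<0}]}\Phi(Y_{<0},w,I)\big],\qquad R=\sum_{w\in\mathcal W}F(w)Z(w,a).$$
*Then $\mathbb E[R^21_{\mathcal G}]\le C(\delta\ell^3M/n+b_n^2)$.*

Proof: *Step 1: reduction to one time point.* We have $|F(w)|\le P(w)/M\le4/n$, and so $|R|\le C$. Define $\bar R$ like $R$, but with $Z(w,a)$ truncated at the level $C\delta M$ from (A.4). Then $\bar R=R$ on $\mathcal G$, and $|\bar R|\le C\delta$ for every array.

Put $e_t=1_{[X_t=a]}-p(a|X_{<t})$ and $F_t=\sum_{w\in\mathcal W}F(w)I_{t-1}(w)$. Then $|F_t|\le C/n$ and
$$\Big|R-\sum_{t=1}^nF_te_t\Big|\le\frac4n\sum_{w\in\mathcal W}N(w)\nu(w).$$
The right-hand side is bounded, and it is at most $Cb_n$ on $\mathcal G$. Therefore
$$\mathbb E\bar R^2\le\sum_{t=1}^n\mathbb E[\bar RF_te_t]+Cb_n\mathbb E|\bar R|+Cn^{-3}.\tag{A.10}$$

*Step 2: deleting a block.* Fix $t$. A superscript $\circ$ denotes evaluation after setting $I_j(v)=0$ for all $t\le j<t+2d$. The product $\bar R^\circ F_t^\circ$ depends only on $X_{<t}$ and $X_{>t+d}$. By Lemma A.1(ii), its conditional mean given $X_{\le t}$ is within $O(n^{-10})$ of a function of $X_{<t}$. Since $\mathbb E[e_t|X_{<t}]=0$, it follows that
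$$|\mathbb E[\bar RF_te_t]|\le\frac Cn\,\mathbb E|\bar R-\bar R^\circ|+C\delta\,\mathbb E|F_t-F_t^\circ|+Cn^{-10}.\tag{A.11}$$

Let $\mathcal U$ be the set of words with a deleted occurrence. It has $O(d)$ elements. The value of $\Phi(y,w,I)$ changes only if $\mathcal V(y)$ meets $\mathcal U$. Given the data, this happens for $y=Y_{<0}$ with probability $O(\eta)$, where $\eta=LdM/n$. Also, $\sum_{w\in\mathcal W}|Z(w,a)-Z^\circ(w,a)|\le Cd$. Hence
$$|\bar R-\bar R^\circ|\le C\delta\eta+Cd/n\le C\delta\eta.\tag{A.12}$$

*Step 3: short recurrences.* Similarly,
$$\mathbb E|F_t-F_t^\circ|\le\frac2M\sum_{w\in\mathcal W}\mathbb P\big[w\preceq X_{<t},\ w\preceq Y_{<0},\ \mathcal V(Y_{<0})\cap\mathcal U\ne\emptyset\big].\tag{A.13}$$
Let $r(x)$ be the shortest suffix $v$ of $x$ with $nP(v)\le C_2M$. Let $\mathcal C$ be the set of sequences $y$ such that $r(y_{\le i})=r(y_{\le j})$ for some $-2L-1\le i<0\le j<2d$.

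Two pasts with a common suffix in $\mathcal V$ have the same value of $r$. If $w\in\mathcal W$ and $w\preceq X_{<t}$, then $r(X_{\le t+j})$ is a suffix of $wX_t\cdots X_{t+j}$ for every $j\ge0$. So on the event in (A.13), the spliced sequence $Y_{<0}X_tX_{t+1}\cdots$ lies in $\mathcal C$.

Condition on $X_{<t}$ and $Y_{<0}$. By Lemma A.1(i), replacing the continuation $X_t,X_{t+1},\dots$ by $Y_0,Y_1,\dots$ changes probabilities by at most a constant factor. Thus
$$\mathbb E|F_t-F_t^\circ|\le\frac CM\sum_{w\in\mathcal W}P(w)\,\mathbb P[w\preceq Y_{<0},\ Y\in\mathcal C]\le\frac Cn\,\mathbb P[Y\in\mathcal C].$$

Fix $i<j$. Suppose that $r(Y_{\le i})=r(Y_{\le j})=v$, and write $z=Y_{i+1}\cdots Y_j$. Then $v\preceq vz$, and by iteration $v\preceq\cdots zzz$. So $v$ equals $v_z=r(\cdots zzz)$, which is determined by $z$. By (A.1), this event has probability at most
$$\sum_{|z|=j-i}P(v_zz)\le C\sum_{|z|=j-i}P(v_z)P(z)\le CM/n.$$
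Summing over $i$ and $j$ gives $\mathbb P[Y\in\mathcal C]\le C\eta$.

With (A.10)–(A.12), we obtain $\mathbb E\bar R^2\le C\delta\eta+Cb_n(\mathbb E\bar R^2)^{1/2}$. Since $\eta\le C\ell^3M/n$, the lemma follows. □

The last lemma concerns the context algorithm. Martingale bounds on overestimated trees appear also in Garivier and Leonardi (2011).

**Lemma A.6** *With probability $1-O(1/n)$, every retained node $v\ne\emptyset$ satisfies $N(v^-)\nu(v^-)^2\ge c\ell$.*

Proof: Write $w=v^-$, $S_1=S(v)$ and $S_2=S(w)\setminus S(v)$. Let $\hat P_j$ be the empirical law of the $X_t$ with $t\in S_j$, taken to be uniform if $S_j$ is empty. Add to $\Delta_v$ the corresponding nonnegative term for $S_2$. Since $\hat P(\cdot|w)$ maximizes the likelihood on $S(w)$,
$$\Delta_v\le\sum_{j=1}^2\sum_{t\in S_j}\log\frac{\hat P_j(X_t)}{P(X_t|w)}=\Gamma+\Gamma',\tag{A.14}$$
where
$$\Gamma=\sum_{j=1}^2\sum_{t\in S_j}\log\frac{\hat P_j(X_t)}{p(X_t|X_{<t})},\qquad\Gamma'=\sum_{t\in S(w)}\log\frac{p(X_t|X_{<t})}{P(X_t|w)}.$$

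The pair $(\hat P_1,\hat P_2)$ has at most $(n+1)^{2A}$ possible values. If it is replaced by a fixed value, $e^\Gamma$ has mean one and equals one on $\{N(w)=0\}$. Markov's inequality and a union bound give
$$\mathbb P[\Gamma>(2A+3)\ell]\le Cn^{-3}\,\mathbb P[N(w)\ge1].$$

Next, $\sum_ap(a|x)^4/P(a|w)^3\le1+C\nu(w)^2$ whenever $w\preceq x$. So $\exp\{3\Gamma'-CN(w)\nu(w)^2\}$ has mean at most one, and in the same way
$$\mathbb P[\Gamma'>\ell+CN(w)\nu(w)^2]\le n^{-3}\,\mathbb P[N(w)\ge1].$$

The sample contains at most $n^2$ distinct words, so $\sum_w\mathbb P[N(w)\ge1]\le n^2$. Hence, with probability $1-O(1/n)$,
$$\Delta_v\le(2A+4)\ell+CN(v^-)\nu(v^-)^2\quad\text{for all }v.$$
Since $C_K>2A+4$, the claim holds whenever $\Delta_v\ge K$. Every retained node is a suffix of such a node, and $N(w)\nu(w)^2$ cannot decrease on passing to a suffix. □

### A.3 Proofs

**Proof of Theorem 3.3.** *Step 1: separating the bias.* On $\mathcal G$, write $\hat p-p=u+f'$ with
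$$u(a|x)=\sum_{w\in\mathcal W,\,w\preceq x}\hat\omega(w)\frac{Z(w,a)}{N(w)},\qquad f'(a|x)=\sum_{w\in\mathcal W,\,w\preceq x}\hat\omega(w)\{P(a|w)-p(a|x)\}.$$
Put $f=\bar p-p$. By (A.3) and (A.4),
$$\|u\|_\infty\le C\delta,\qquad\|f\|_\infty+\|f'\|_\infty\le Cn^{-c},\qquad\|f\|_1+\|f'\|_1\le2b_n,\qquad\|f-f'\|_1\le C\delta b_n.$$
Lemma A.4 therefore applies to $\hat p$ and $\bar p$. The stated bound on $\sigma^2(\bar p)-\sigma^2(p)$ follows from (A.9). For either test function, (A.6) and (A.8) give
$$\mathsf E_{\hat p}\phi-\mathsf E_{\bar p}\phi=\Lambda(u)+\mathcal R(u)+O(b_n/\ell+1/n).\tag{A.15}$$

*Step 2: linearization.* Let
$$U=\frac1n\sum_{w\in\mathcal W}\omega(w)\sum_a\bar\Psi(w,a)Z(w,a).$$
By stationarity of $Y$, the difference $\Lambda(u)+\mathcal R(u)-U$ equals
$$\sum_{|i|\le L}\sum_a\sum_{w\in\mathcal W}Z(w,a)\,\mathsf E\Big[1_{[w\preceq Y_{<i}]}\,\phi_i(Y_{<i},a)\Big\{\Pi_i(u)\frac{\hat\omega(w)}{N(w)}-\frac{\omega(w)}{nP(w)}\Big\}\Big].$$
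On $\mathcal G$, the term in braces is $O(L\delta/M)$.

The $j$th factor of $\Pi_i(u)$ uses only the counts of $w'$, $(w')^-$ and $w'Y_j$, for $w'\in\mathcal W$ with $w'\preceq Y_{<j}$. Since $-L\le j<i\le L$, all these words lie in $\mathcal V(Y_{<i})$. So do $w$ and $w^-$ when $w\preceq Y_{<i}$.

Define ratios with zero denominator as zero, and truncate the term in braces at $\pm CL\delta/M$. This changes nothing on $\mathcal G$. For each $i$ and $a$, the inner sum is then $CL\delta$ times a variable $R$ as in Lemma A.5. Minkowski's inequality gives
$$\big\|(\Lambda(u)+\mathcal R(u)-U)1_{\mathcal G}\big\|_{L^2}\le CL^2\delta\big\{(\delta\ell^3M/n)^{1/2}+b_n\big\}\le C\big(\ell^7M^{-1/4}n^{-1/2}+b_n/\ell\big).\tag{A.16}$$
Here $\ell^7M^{-1/4}\le1$.

*Step 3: the martingale.* Define
$$\zeta_w(x,a)=\bar\Psi(w,a)-\sum_bp(b|x)\bar\Psi(w,b),\qquad\zeta(x,a)=\sum_{w\preceq x}\omega(w)\zeta_w(x,a).\tag{A.17}$$
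The variables $\zeta_t=\zeta(X_{<t},X_t)$ are martingale differences bounded by $C\ell$. We have $U=n^{-1}\sum_t(\zeta_t+\zeta'_t)+O(\ell^2/n)$, where
$$\zeta'_t=\sum_{w\preceq X_{<t}}\omega(w)\sum_a\bar\Psi(w,a)\{p(a|X_{<t})-P(a|w)\}.$$
The $\zeta'_t$ have mean zero and are bounded by $C\ell n^{-c}$.

Both $\zeta'_t$ and $\zeta_t^2$ are within $O(n^{-9})$ of functions of $X_{t-d},\dots,X_t$. By Lemma A.1, their autocovariances beyond lag $3d$ are $O(n^{-8})$. Chebyshev's inequality yields
$$\frac1n\sum_t\zeta'_t=o_P(n^{-1/2}),\qquad\frac1n\sum_t\zeta_t^2=\mathbb E\zeta_0^2+o_P(1).\tag{A.18}$$

For $\phi^{(1)}$, the $\zeta_t$ are bounded by a constant. Thus $\mathsf E_{\bar p}\phi^{(1)}$ and $\mathsf E_{\hat p}\phi^{(1)}$ are $O_P(n^{-1/2}+b_n)$. Since $b_n\le Cn^{-c}$, the squared means in (A.7) are absorbed in the remainder of (3.1). Now (A.7), (A.15), (A.16) and (A.18) prove (3.1), with $\zeta$ taken for $\phi^{(2)}$. We keep this test function from here on.

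*Step 4: the limit law.* Let $k=\lfloor\log(n/M)/H\rfloor$, so that $k\asymp\ell$. By (A.5),
$$\zeta(x,a)=2D(x,a)\sum_{w\preceq x}\omega(w)G_{|w|}(x)+O(1).$$

By Lemma A.1, the centered sequences $g_t$ and $\log p(Y_t|Y_{<t})+H$ have conditional means $O(e^{-ct})$ given $Y_{\le0}$. Their partial sums are therefore within $O(1)$ of martingales with bounded increments. Also, Lemma A.1(i) gives $\log P(w)=\sum_{j=1}^{|w|}\log p(Y_{-j}|Y_{<-j})+O(1)$ for $w\preceq Y_{<0}$.

Azuma's inequality and a union bound now show that, with probability $1-O(\ell^{-2})$,
$$\big|\log P(w)+H|w|\big|\le\ell^{0.6}\quad\text{for all }w\preceq Y_{<0}\text{ with }|w|\le d,$$
$$|G_j(Y_{<0})-G_k(Y_{<0})|\le\ell^{0.4}\quad\text{whenever }|j-k|\le C\ell^{0.6}.$$
On this event, (A.3) shows that every suffix in $\mathcal W$ has length $k+O(\ell^{0.6})$. With all functions evaluated at $(Y_{<0},Y_0)$, we get $\mathsf E(\zeta-2DG_k)^2=O(\ell^{0.8})$.

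Take $j=\lceil\ell^{1/4}\rceil$. Then $G_j=O(j)$, and $G_k-G_j$ is a function of $Y_{<-j}$. Moreover,
$$\mathsf E[D^2\mid Y_{<-j}]=\sigma^2+O(e^{-cj}),\qquad\mathsf E(G_k-G_j)^2=\sigma^2(k-j)+O(1).$$
It follows that
$$\mathsf E\zeta^2=4\sigma^4\log(n/M)/H+o(\ell).\tag{A.19}$$
Since $|\zeta_t|\le C\ell$, the limit (3.2) follows from (A.18), (A.19) and the martingale central limit theorem.

*Step 5: the bound on $b_n$.* Each past has $O(1)$ suffixes in $\mathcal W$, so $\sum_{w\in\mathcal W}A^{-|w|}\le C$. If $\xi=A^{-s}$, Hölder's inequality gives
$$b_n\le B(4M/n)^s\sum_{w\in\mathcal W}P(w)^{1-s}A^{-s|w|}\le C(M/n)^s.\qquad\square$$

**Proof of Theorem 3.1.** By (A.3) and (C2),
$$b_n\le(4M/n)^{1/2}\sum_{|w|\ge c\ell}P(w)^{1/2}\nu(w)\le C\ell^{-2}n^{-1/2}.$$
So everything in (3.1) except the martingale is $O_P(n^{-1/2})$. Since $\log(n/M)\sim\ell$, the limit law follows from (3.2). The uniform bound follows from (A.19). □

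**Proof of Theorem 3.2.** Take any sequence $q_n\in\mathcal Q_n$. Its kernels converge uniformly to $p$, and Lemma A.1 holds with common constants. So its finite-dimensional marginals converge to those of $P$, and its long-run variances and entropy rates converge to $\sigma^2$ and $H$. Theorem 3.1 now gives the assertion about $V_n(\hat p)$. It remains to prove the lower bound.

*Step 1: a submodel.* Let $p\in\mathcal P_2(\varepsilon_0,\xi_0,B_0)$, and define $d$ from these constants. Construct $\zeta$ as in (A.17), now with $M=\lceil\ell^{36}\rceil$. By (A.19), $J_n=\mathsf E\zeta^2\sim4\sigma^4\ell/H$.

For fixed $h\ne0$, put $\tau=h/\sqrt{nJ_n}$. Let $q_h(a|x)$ be the value of $p(1+\tau\zeta)$ after all but the last $d$ letters of $x$ are replaced by a fixed letter. Set $q_0=p$. For $h\neq0$, the kernel $q_h$ has order at most $d$, and
$$q_h=p(1+\tau\zeta)+O(n^{-9}),\qquad\|q_h-p\|_\infty=O(\sqrt{\ell/n}).$$
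Constants in this proof may depend on $h$.

Let $Q_h$ be the stationary law of $q_h$. Comparing the two kernels over $2d$ steps and using Lemma A.1(ii), we obtain
$$\max_{|w|\le d}|Q_h(w)/P(w)-1|\to0.\tag{A.20}$$

*Step 2: the submodel lies in $\mathcal Q_n$.* If $nP(w)\le M$, then $\omega$ vanishes on all longer words that end in $w$. On pasts that end in $w$, the function $\zeta(x,a)$ therefore depends on $x$ only through $p(\cdot|x)$. Hence the coefficients $\nu_h$ of $q_h$, for $h\neq0$, satisfy
$$\nu_h(w)\le2\nu(w)+C\sqrt{\ell/n}\;1_{[nP(w)>M]},$$
and they vanish for $|w|\ge d$.

Choose $\xi_1\in[\xi_0,1)$ such that $\xi_1^d\ge n^{-1/3}$ for large $n$. Then $q_h$ eventually satisfies (C1) with constants $(\varepsilon_0/2,\xi_1,2B_0+1)$.

We also have $\sum_{nP(w)>M}P(w)^{1/2}\le d\sqrt{n/M}$. By (A.20), the sum in (C2) for $q_h$ is at most
$$2B_0+o(1)+C\ell^{17.5}M^{-1/2}=2B_0+o(1).$$
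So $q_h\in\mathcal Q_n$ for large $n$, provided that $\varepsilon\le\varepsilon_0/2$, $\xi\ge\xi_1$ and $B\ge2B_0+1$.

*Step 3: local asymptotic normality.* By (A.20), the first $d$ observations contribute $o(1)$ to the log-likelihood ratio of $Q_h$ to $P$. For $t>d$, we have $P(X_t|X_1\cdots X_{t-1})=p(X_t|X_{<t})+O(n^{-10})$. By (A.18), the log-likelihood ratio is thus
$$\sum_{t=d+1}^n\log(1+\tau\zeta_t)+o(1)=h\,(nJ_n)^{-1/2}\sum_{t=1}^n\zeta_t-\frac{h^2}2+o_P(1).$$
By (3.2), the normalized sum converges to $\mathcal N(0,1)$ under $P$.

*Step 4: the shift of the parameter.* Lemma A.4 gives $V_n(q_h)-V_n(p)=\tau\,\mathsf E[\Psi\zeta]+o(n^{-1/2})$. Here
$$\mathsf E[\Psi\zeta]=\sum_w\omega(w)\,\mathsf E\Big[1_{[w\preceq Y_{<0}]}\operatorname{Cov}_{p(\cdot|Y_{<0})}\big(\Psi(Y_{<0},\cdot),\bar\Psi(w,\cdot)\big)\Big].$$
By (A.3), replacing $p(\cdot|Y_{<0})$ by $P(\cdot|w)$ changes this sum by $o(1)$. After that replacement, linearity lets us substitute $\bar\Psi(w,\cdot)$ for $\Psi(Y_{<0},\cdot)$. Reversing the first replacement gives
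$$\mathsf E[\Psi\zeta]=\mathsf E\sum_{w\preceq Y_{<0}}\omega(w)\zeta_w^2+o(1)=J_n+O(1).$$
The last equality holds because $\zeta$ is the weighted mean of the $\zeta_w$, and these differ from one another by $O(1)$ according to (A.5). Therefore
$$\sqrt{n/\ell}\,\{V_n(q_h)-V_n(p)\}\to2\sigma^2h/\sqrt H.$$

We finish with the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). It concerns a locally asymptotically normal family with unit information, and parameters whose rescaled increments converge to $\beta h$. It states that, for any estimators, the supremum over finite sets of $h$ of the lower limit of the maximal rescaled risk is at least $\mathbb E\mathcal L(|\mathcal N(0,\beta^2)|)$. Take $\beta=2\sigma^2/\sqrt H$ and use Step 2. □

**Proof of Theorem 3.4.** Let $\mathcal G'$ be the intersection of $\mathcal G$ with the event in Lemma A.6, and work on $\mathcal G'$. Write $P_v=P(\cdot|v)$ and $\hat P_v=\hat P(\cdot|v)$. For vectors, $|\cdot|$ denotes the sum of the absolute values of the entries.

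Telescoping along the suffixes of $x$ gives $f(\cdot|x):=(\check p-p)(\cdot|x)=\sum_{v\preceq x}e_v$. Here $e_\emptyset=\hat P_\emptyset-P_\emptyset$ and
$$e_v=1_{[v\text{ retained}]}(\hat P_v-\hat P_{v^-})-(P_v-P_{v^-}).$$
If $\nu(v^-)=0$, then $e_v=0$ by Lemma A.6.

By (A.1), there is a $\gamma\in(0,1/2]$ such that $nP(v)<n^\gamma$ implies $\xi^{|v|}\le n^{-\gamma}$. Call $v$ rare if $nP(v)<n^\gamma$. For rare $v$, (A.2) gives $N(v^-)\nu(v^-)^2\le Cn^{-\gamma}$. So $v$ is not retained, and
$$|e_v|\le\nu(v^-)\le C\xi^{|v|}\le C\{nP(v)\}^{-1/2}.$$

If $v$ is not rare, then $N(v)\asymp nP(v)$, and either $v$ is retained or $\Delta_v<K$. By Pinsker's inequality,
$$|e_v|\le|\hat P_v-P_v|+|\hat P_{v^-}-P_{v^-}|+\sqrt{2K/N(v)}.$$
By (A.2), this is at most $C\ell n^{-\gamma/2}$. Consequently $\check p$ has order at most $d$, and $\|f\|_\infty\le C\ell^2n^{-\gamma/2}$.

For words $v$ that are not rare, Lemma A.1 also gives $\mathbb EZ(v,a)^2\le CdnP(v)$. Thus $\mathbb E[|e_v|1_{\mathcal G'}]\le C\{\ell/(nP(v))\}^{1/2}$ for all $v$. Lemma A.3 and (C3) now yield
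$$\|f\|_1+|\Lambda(f)|\le C\sum_v(1+|v|)P(v)|e_v|=O_P\big(\sqrt{\ell/n}\big).$$
The first claim follows from (A.7) and (A.9).

If $p$ has finite order, only a fixed finite set of words contributes. For each nonempty word $v$ in this set, either $P_v=P_{v^-}$ or $v$ is retained with probability tending to one. In both cases $e_v=O_P(n^{-1/2})$, and the same holds for $e_\emptyset$. This proves the second claim. The last claim is Proposition A.1. □

**Proof of Proposition 4.1.** The process (4.1) interleaves $k$ independent symmetric two-state chains. Any $k$ consecutive letters are therefore independent and uniform. Also,
$$\sigma^2(p)=\frac{1+\vartheta}{1-\vartheta},\qquad V_n(p)\ge1+2\vartheta(1-k/n),\qquad\nu(w)\le2\vartheta.$$

(a) It suffices to show that only the root is retained, since then $V_n(\check p)\le1$. For $|v|\ge k$, (A.2) gives $N(v^-)\nu(v^-)^2\le Cn2^{-k}\xi^{2k}\le C$. Lemma A.6 excludes these nodes.

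For $1\le|v|<k$, put $n_v=n2^{-|v|}$. On $\mathcal G$, we have $N(v)=n_v(1+o(1))$ uniformly in $v$. Decompose
$$\sum_{t\in S(v)}X_t=\sum_{t\in S(v)}(X_t-\vartheta X_{t-k})+\vartheta\sum_{t\in S(v)}X_{t-k}.$$

The first sum on the right is a martingale whose increments at times in $S(v)$ have conditional range 2. By Hoeffding's exponential supermartingale, the probability that its modulus exceeds $\sqrt{3n_v\ell}$ while $N(v)\le3n_v/2$ is at most $2/n$.

The sum of the $X_{t-k}$ is the difference of the counts of two equally probable events. By Lemma A.2, the second term on the right is $O(\vartheta\ell\sqrt{n_v})=o(\sqrt{n_v})$ with probability $1-O(n^{-5})$. There are fewer than $2^k=o(n)$ such words, so both bounds hold for all of them with probability tending to one.

In (A.14), the law $P(\cdot|w)$ is now uniform, and $S_2$ differs by at most one point from $S(v')$, where $v'$ is the sibling of $v$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives
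$$\Delta_v\le\sum_{j=1}^2\frac{\big(\sum_{t\in S_j}X_t\big)^2}{\operatorname{card}S_j}\le(6+o(1))\ell<K,$$
because $C_K>8$. So all these nodes are removed.

(b) Every $w\in\mathcal W$ has length less than $k$. Hence $\bar p\equiv1/2$ and $\sigma^2(\bar p)=1$. Moreover, $b_n\le C\vartheta$ and $\sqrt{\ell/n}=o(\vartheta)$. The claim follows from (3.1). □

## References

[1] Belloni, A. and Oliveira, R.I. (2017). Approximate group context tree. Ann. Statist. **45**, 355–385.

[2] Berk, K.N. (1974). Consistent autoregressive spectral estimates. Ann. Statist. **2**, 489–502.

[3] Bouzebda, S. and Trevezas, S. (2026). Transition counts, stationary responses and the bootstrap for countable Markov chains. arXiv:2612.42987.

[4] Bressaud, X., Fernández, R. and Galves, A. (1999). Decay of correlations for non Hölderian dynamics. A coupling approach. Electron. J. Probab. **4**, no. 3.

[5] Bühlmann, P. (2002). Sieve bootstrap with variable-length Markov chains for stationary categorical time series (with discussion). J. Amer. Statist. Assoc. **97**, 443–471. Theorem and assumption numbers refer to the revision of May 2001.

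[6] Bühlmann, P. and Wyner, A.J. (1999). Variable length Markov chains. Ann. Statist. **27**, 480–513.

[7] Chen, L.H.Y. (1975). Poisson approximation for dependent trials. Ann. Probab. **3**, 534–545.

[8] Collet, P., Duarte, D. and Galves, A. (2005). Bootstrap central limit theorem for chains of infinite order via Markov approximations. arXiv:math/0505232.

[9] Ferrari, F. and Wyner, A.J. (2003). Estimation of general stationary processes by variable length Markov chains. Scand. J. Statist. **30**, 459–480.

[10] Garivier, A. and Leonardi, F. (2011). Context tree selection: a unifying view. Stochastic Process. Appl. **121**, 2488–2506.

[11] Gordin, M.I. (1969). The central limit theorem for stationary processes. Soviet Math. Dokl. **10**, 1174–1176.

[12] Jelinek, F. and Mercer, R.L. (1980). Interpolated estimation of Markov source parameters from sparse data. In Pattern Recognition in Practice, pp. 381–397. North-Holland.

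[13] Künsch, H.R. (1989). The jackknife and the bootstrap for general stationary observations. Ann. Statist. **17**, 1217–1241.

[14] Majumder, T., Martin, D.E.K. and Lahiri, S.N. (2026). Large sample properties of higher order Markov models. arXiv:2608.20321.

[15] Paparoditis, E. and Politis, D.N. (2001). Tapered block bootstrap. Biometrika **88**, 1105–1119.

[16] Politis, D.N. and Romano, J.P. (1995). Bias-corrected nonparametric spectral estimation. J. Time Ser. Anal. **16**, 67–103.

[17] Rissanen, J. (1983). A universal data compression system. IEEE Trans. Inform. Theory **29**, 656–664.

[18] van der Vaart, A.W. and Wellner, J.A. (1996). Weak Convergence and Empirical Processes. Springer.

[19] Ziv, J. and Merhav, N. (2007). On context-tree prediction of individual sequences. IEEE Trans. Inform. Theory **53**, 1860–1866.
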